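# Representational separation between mid-circuit and post-measurement shared randomness in shallow one-dimensional quantum generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumder et al. showed that a shared random bit controlling a Pauli string inside a shallow local circuit yields distributions that no shallow unitary Born machine reproduces. Their witness is a two-point covariance, which shared randomness can also create after the measurement. Here we prove a separation against models that have this additional power. On a line of $N$ output qubits, a *measure-first model* measures any state with correlation range $r$ and Schmidt rank at most $2^E$ across each bond. It then applies arbitrary classical processing of range $r$, using $K$ shared random bits. For all $L$ and $r$ with $Lr$ below a small constant fraction of $N$, we construct a constant-depth channel model with $L$ shared bits whose exact simulation requires $E=\Omega(2^L)$ or $K=\Omega(N/r)$. Both bounds are tight: one can run all $2^L$ branches in parallel, or simulate the model entirely classically. Moreover, a single model with $O(\log N)$ shared bits has total variation distance $1-o(1)$ from every brickwall circuit of depth $D=o(\sqrt N/\log N)$ followed by classical processing of range $4D$ with up to $cN/(D\log N)$ shared bits, where $c>0$ is a constant.

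## I. Introduction

A shallow circuit with local gates cannot correlate distant outputs. Majumder, Krumm, Poulsen Nautrup and Briegel [1] overcome this limitation by inserting Pauli strings controlled by shared classical random bits. In one dimension, one such bit gives a constant-depth model that unitary circuits need depth $\Omega(N)$ to reproduce. The proof compares two-point covariances and certifies a total variation gap of up to $1/6$.

Reference [1] stresses that its random bit changes non-Clifford rotations inside the circuit, and contrasts this with classical post-processing. A covariance cannot tell these mechanisms apart, since jointly flipping two measured bits also correlates them. Indeed, any one-bit model can be simulated by running both branches side by side and letting the shared bit select an output afterwards. For Clifford circuits, any number of strings can be moved past the measurement at no cost. This suggests the following question:

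*Is shared randomness inside a shallow quantum circuit substantially more powerful than shared randomness applied to its measurement outcomes?*

We show that it is, for geometrically local models on a line, and we determine the worst-case cost of deferring it. There are two elementary ways to defer $L$ shared bits. One runs all $2^L$ branches. The other discards the quantum device and shares enough randomness to simulate it classically. For our example, every exact simulation pays one of these two costs, up to a constant factor.

This strengthens the separation of Ref. [1] in two respects. The competitor may use ancillas, arbitrary local post-processing, and exponentially more shared bits than the target. The total variation gap also tends to one, for competitor depths $o(\sqrt N/\log N)$.

The obstruction is monogamy of entanglement. Each value of the shared bits selects a different nonlocal game along the chain. A device that measures before learning this value must prepare answers to all the games at once, and we show that this takes entanglement proportional to their number.

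Section II defines the models and the target, Sec. III states the results, and Sec. IV concludes. Section V discusses related work. All proofs are in the Supplementary Materials.

## II. Methods

### A. Channel models

We use the brickwall convention of Ref. [1], in which a layer consists of two sublayers of arbitrary nearest-neighbour gates. The input is a product state. A *channel model* inserts $L$ fixed Pauli strings between layers. The $k$th string is applied when $s_k=1$, where $s_1,\dots,s_L$ are independent random bits. All qubits are then measured in the computational basis.

For convenience, we group the qubits into *sites* of seven and write $x_j$ for the output of site $j$. Distances are measured in sites. Logarithms are to base two, $h$ is the binary entropy, and $\mathrm{TV}$ is total variation distance.

### B. Measure-first models

**Definition 1 (Measure-first model).** Let $r\ge1$ and $E\ge0$ be integers, and let $K\ge0$. An $(r,E,K)$ *model* has a pure state $\Psi$, with a system of arbitrary finite dimension at each site, satisfying two conditions.

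- **(M1)** The joint reduced state of any two sets of sites at distance greater than $r$ is a product.
- **(M2)** The Schmidt rank of $\Psi$ across every bond is at most $2^E$.

Each site is measured in a fixed orthonormal basis, giving $y_j$. A shared variable $\tau$ is drawn independently, from any distribution $\pi$ on at most $2^K$ values. The output is
$$x_j=f_j^\tau(y_{j-r},\dots,y_{j+r}),$$
where the functions $f_j^\tau$ are arbitrary. The model's chain may extend beyond the sites whose outputs are kept.

We call any family $f=(f_j)$ of such range-$r$ functions a *decoder*. Private randomness is included in $\Psi$.

A depth-$D$ brickwall circuit followed by classical processing of range $4D$ is a $(4D,2D,K)$ model. Indeed, its light cones have radius at most $2D$, and each layer multiplies the Schmidt rank by at most four. This remains true with on-site ancillas, mixed product inputs and independent single-qubit noise, all of which can be purified on site. Local classical circuits with $K$ shared bits have $E=0$, whenever they use those bits.

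### C. The target model

#### 1. A magic square

Let $(\sigma_0,\sigma_1,\sigma_2)=(X,Y,Z)$, with indices in $\mathbb Z_3$. Define a Mermin–Peres square [2] by
$$O_{kl}=\sigma_i\otimes\sigma_j,\qquad k=j-i,\quad l=i+j .$$
The operators in each row $k$ commute and multiply to $-1$. Those in each column $l$ commute and multiply to $+1$. The singlet is a joint eigenstate of row $0$.

Let $R$ be a single-qubit Clifford gate with $R\sigma_jR^\dagger=\sigma_{j+1}$. Conjugation by $\mathbb I\otimes R^a$ sends $O_{kl}$ to $O_{k+a,l+a}$. Conjugation by a Pauli operator changes only signs.

#### 2. The circuit

Fix positive integers $L,r,T$ and put $n=8L$. Choose $G\in\mathbb F_2^{n\times L}$ such that $Gs$ has Hamming weight at least $2L$ for every $s\ne0$. Such a matrix exists, because a random one fails with probability at most $2^{L-(1-h(1/4))n}<1$.

The chain consists of $T$ identical *cells* of $4r(2n+1)$ sites, so
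$$N=28(16L+1)\,rT .$$
Number the sites of a cell from $0$. Sites $0,\dots,8rn$ form a *wire*, and the rest are idle. For $i=1,\dots,n$, the $i$th *left station* is site $4r(i-1)$ and the $i$th *right station* is site $4r(n+i)$. The midpoint is $m=4rn$.

Each site has two incoming qubits, two outgoing qubits, a two-qubit trit register and a flag qubit. Starting from $|0\rangle^{\otimes N}$, the circuit acts in every cell as follows.

1. Prepare a singlet on the incoming qubits of site $0$. Join the outgoing qubits of each site $j<8rn$ to the incoming qubits of site $j+1$ by two Bell pairs. Prepare $(|0\rangle+|1\rangle+|2\rangle)/\sqrt3$ in the trit register of every station.
2. Set the flags of the right stations to $1$. To the flags of the left stations, apply $R_x(\pi/2)$, then the stochastic strings, then $R_x(-\pi/2)$. The $k$th string is the product of $Z$ over the flags of the left stations $i$ with $G_{ik}=1$, in all cells. Each string is applied with probability $1/2$. The $i$th left flag ends in the state $|(Gs)_i\rangle$.
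3. At each station with flag $1$ and trit $a$, apply $R^a$ to the second incoming qubit.
4. At each site $j<8rn$, rotate the Bell basis of both incoming–outgoing pairs to the computational basis. At site $8rn$, rotate the eigenbasis of column $0$ on the incoming qubits to the computational basis.

This is a brickwall channel model whose depth $D_0$ is an absolute constant. We denote its output distribution by $Q_{L,r,T}$. The model uses no feedforward and discards no qubit. Its strings are of $Z$ type, so repeating them at the output, as in the end-point correction of Ref. [1], leaves the distribution unchanged.

#### 3. The tests

Step 4 teleports two qubits along the wire, with uniformly random Pauli byproducts recorded in the output. Let $a_i$ and $b_i$ be the left and right trits, and define, modulo $3$,
$$\alpha_s=\sum_{i:(Gs)_i=1}a_i,\qquad \beta=-\sum_{i=1}^n b_i .$$

The state reaching site $m+1$ is a joint eigenstate of row $\alpha_s$. Its three eigenvalues $\xi_0,\xi_1,\xi_2$ are determined by $s$ and $x_0,\dots,x_m$, and their product is $-1$. The rest of the wire measures column $\beta$ on this state. The results $\eta_0,\eta_1,\eta_2$ are determined by $x_{m+1},\dots,x_{8rn}$, and their product is $+1$.

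These quantities are defined for any $s$ and any output string, if we read trit registers modulo $3$ and ignore the flags. We say that a cell *passes test $s$* if
$$\xi_\beta=\eta_{\alpha_s}.$$
In branch $s$ of the target, every cell passes test $s$ with certainty.

## III. Results

### A. The cost of deferring shared randomness

We begin with two simulations that limit any possible separation.

**Observation 2 (Two ways to defer).** Consider any depth-$D$ channel model on $N$ qubits with $L$ strings.

(a) Its distribution is generated exactly by a $(4D,\,2D\cdot2^L,\,L)$ model.

(b) For every $r\ge1$ and $0<\epsilon<1$, it is generated within total variation distance $\epsilon$ by an $(r,0,K)$ model with
$$K\le L+2^{O(D)}\lceil N/r\rceil\log(2N/\epsilon).$$
For $Q_{L,r,T}$, a $(1,0,27LT)$ model achieves this exactly.

Our main result shows that no combination of entanglement and post-processing avoids both costs.

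**Theorem 3 (Mid-circuit versus post-measurement randomness).** There is an absolute constant $c>0$ with the following property. For all $L,r\ge1$ and $T\ge8$, the distribution $P$ of every $(r,E,K)$ model satisfies
$$
\mathrm{TV}(Q_{L,r,T},P)\ \ge\ \Big(1-\frac{16E+1}{2^L}-2^{K/2-LT/400}\Big)\Big(1-e^{-cT/(E+1)}\Big). \tag{1}
$$

In particular, exact simulation requires
$$E\ge\frac{2^{L-1}-1}{16}\qquad\text{or}\qquad K\ge\frac{LT}{200}-2 .$$
Since $LT=\Theta(N/r)$, Observation 2 matches both alternatives up to constant factors, the first one whenever $r\ge4D_0$. Other system sizes are obtained by padding with idle qubits.

For example, take $r=1$ and $T=1000$, so that $L=\Theta(N)$. An exact range-one simulation then needs $2^{\Omega(N)}$ qubits, even with twice as many shared bits as the target.

### B. Consequences for brickwall circuits

One target suffices for competitors of all depths.

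**Corollary 4 (Depth–randomness trade-off).** There is a constant $c_1>0$ such that, for all large $N$, some depth-$D_0$ channel model with $\lceil2\log N\rceil$ shared bits has a distribution $Q^\star$ with the following property. If $D\ge1$ and $D(K+\log N)\le c_1N/\log N$, then every $(4D,2D,K)$ model satisfies
$$
\mathrm{TV}(Q^\star,P)\ge\Big(1-\frac{34}{N}\Big)\Big(1-e^{-c_1N/(D\log N)^2}\Big).
$$

Within this range, the gap tends to one when $D=o(\sqrt N/\log N)$, and it is always at least inverse polynomial. With $K=O(\log N)$, exact simulation needs depth $\Omega(N/\log^2N)$. Conversely, by Observation 2(b), $DK=O(N\log N)$ suffices for inverse-polynomial error for every constant-depth model with $O(\log N)$ strings and every $D\le N$. The trade-off is therefore optimal up to a factor $O(\log^2N)$.

We can also give the competitor mid-circuit randomness of its own.

**Corollary 5 (Hierarchy in the number of strings).** Fix $D\ge1$ and $L'\ge0$, and put $L=L'+\lceil\log D\rceil+13$. For all sufficiently large $T$, the distribution $Q_{L,4D,T}$ has total variation distance at least $0.99$ from every depth-$D$ channel model with $L'$ strings. This remains true if that model is followed by classical processing of range $4D$ with $LT/400=\Theta(N/D)$ further shared bits.

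**Remark 1 (Non-Clifford gates are necessary).** If all gates after the first insertion slot are Clifford, the strings propagate to output bit flips. A depth-$D$ channel model is then a $(4D,2D,L)$ model. Theorem 3 thus gives a quantitative meaning to the emphasis that Ref. [1] places on non-Clifford angle flips.

**Remark 2 (Outcome-dependent broadcast).** Suppose that a central processor chooses $\tau$ after seeing all of $y$. The same proof gives
$$\mathrm{TV}(Q_{L,r,T},P)\ge1-(16E+1)2^{-L}-2^K\big(2^{-LT/400}+e^{-cT/(E+1)}\big).$$

## IV. Conclusion

In shallow generative models on a line, the time at which shared randomness arrives is itself a resource. Logarithmically many bits supplied before the measurement can outperform almost linearly many bits supplied after it. For exact simulation of our target, the two elementary ways of deferring randomness are optimal.

Two questions remain open. For depths beyond about $\sqrt N/\log N$, our gap is only inverse polynomial, and we do not know whether a constant gap persists to nearly linear depth. Our proof also uses the geometry of the line, both for the measured state and for its post-processing. It does not cover competitors with arbitrary connectivity.

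## V. Related work

Reference [1] and its predecessors [3] separate channel models from unitary models that have no shared randomness. We are not aware of an earlier separation from shallow quantum circuits that use shared randomness in local post-processing.

Sampling separations between shallow quantum and classical circuits were proved by Bene Watts and Parham [4], by Grier et al. [5] with distance $1-e^{-\Omega(N)}$, and by Hu and Gao [6] on a line. Their targets are generated by shallow quantum circuits without shared randomness, so they are easy for a competitor that has such a circuit. The classical circuits in Refs. [4,5] need not be geometrically local, and those results are incomparable with ours. Our case distinction between biased and nearly uniform trits follows a pattern used in Ref. [5].

Playing the magic square game through constant-depth teleportation is due to Bravyi et al. [7]. Treating local outputs as the questions of a Bell test goes back to Fritz [8]. Lemma 7 below is a variant of the entanglement test of Chao et al. [9], which derives many qubits from pairwise commutation. Its proof also uses magic square rigidity [10], a quantum union bound in the style of Ref. [11], and Nayak's bound [12]. The new step is to show that deferring $L$ shared bits *forces* a local sampler into such a test on $\Omega(2^L)$ qubits, although the target teleports only two.

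Two-party correlation generation with bounded quantum and shared classical resources is studied in Ref. [13]. Shared randomness is also known to help in local distributed computation [14]. We borrow the term "measure-first" from Ref. [15], which concerns learning from quantum data.

# Supplementary Materials

## Appendix A: Background and auxiliary lemmas

A *reflection* is a Hermitian unitary. We omit tensor factors of the identity.

**Lemma 6 (Random products of reflections).** Let $g_1,\dots,g_M$ be reflections, $v$ a unit vector, and $z$ uniform in $\{0,1\}^M$. Then
$$\mathbb E_z\|g_1^{z_1}\cdots g_M^{z_M}v-v\|^2\le\sum_u\|g_uv-v\|^2 .$$

*Proof.* Put $\Pi_u=(1+g_u)/2$, $v_{M+1}=v$ and $v_u=\Pi_uv_{u+1}$. The left side equals $2\Delta$, where $\Delta=1-\mathrm{Re}\langle v,v_1\rangle$. We have
$$v-v_1=\sum_u(1-\Pi_u)v_{u+1},\qquad \sum_u\|(1-\Pi_u)v_{u+1}\|^2=1-\|v_1\|^2\le2\Delta .$$
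Take the inner product of the first identity with $v$ and apply Cauchy–Schwarz. This gives $\Delta^2\le2\Delta\sum_u\|(1-\Pi_u)v\|^2$. The claim follows because $(1-\Pi_u)v=(v-g_uv)/2$. ∎

Now let Alice and Bob share a pure state $\phi$ of Schmidt rank $d$, and let each measure in a fixed orthonormal basis. Call an event in one party's outcome *free* if it has probability at least $1/16$ and conditioning on it leaves the other party's reduced state unchanged.

**Lemma 7 (Simultaneous magic squares).** There is an absolute constant $0<\gamma<1$ with the following property. For $t=1,\dots,M$, let $\alpha_t\in\mathbb Z_3$ and signs $(\xi^t_l)_{l\in\mathbb Z_3}$ with product $-1$ be functions of Alice's outcome. Let $\beta_t\in\mathbb Z_3$ and signs $(\eta^t_k)_{k\in\mathbb Z_3}$ with product $+1$ be functions of Bob's outcome. Suppose that all the events
$$\{\alpha_t=k\},\qquad\{\beta_t=l\},\qquad\{\alpha_t=k,\ \alpha_u=k'\}\quad(t\ne u)$$
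are free. Put $\epsilon_t=\Pr[\xi^t_{\beta_t}\ne\eta^t_{\alpha_t}]$. If $\sum_t\epsilon_t\le\gamma$, then $M\le4\log d$.

*Proof.* **Step 1: reflections on the Schmidt supports.** Let $S_A,S_B$ be the $d$-dimensional supports of the reduced states. Consider a free event $F$ on Alice's side, with projector $\Pi_F$ and probability $p$. Writing $\mathrm{Tr}_A(\Pi_F|\phi\rangle\langle\phi|)=p\rho_B$ in the Schmidt basis shows that the compression of $\Pi_F$ to $S_A$ is $p$ times the identity. Thus $J_F=\Pi_F/\sqrt p$ is an isometry from $S_A$ into Alice's full space. The same holds for Bob.

It follows that free events $F,F'$ on opposite sides are independent, and that $(J_F\otimes J_{F'})\phi$ is the state conditioned on both. Regard the answers $\xi,\eta$ as diagonal reflections. For free $F\subseteq\{\alpha_t=k\}$ and $F'=\{\beta_t=l\}$, we have $\Pr[F\cap F']\ge1/256$, and hence
$$\langle\phi|\,J_F^\dagger\xi^t_lJ_F\otimes J_{F'}^\dagger\eta^t_kJ_{F'}\,|\phi\rangle\ge1-512\epsilon_t. \tag{A1}$$

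With $\operatorname{sgn}0=1$, define reflections on $S_A$ and $S_B$ by
$$A^t_{kl}=\operatorname{sgn}\big(J_{\{\alpha_t=k\}}^\dagger\,\xi^t_l\,J_{\{\alpha_t=k\}}\big),\qquad B^t_{kl}=\operatorname{sgn}\big(J_{\{\beta_t=l\}}^\dagger\,\eta^t_k\,J_{\{\beta_t=l\}}\big).$$
For $a,b\in[-1,1]$ we have $1-a\operatorname{sgn}b\le2(1-ab)$. So replacing either tensor factor in (A1) by its sign at most doubles the error. With $\delta_t=64\sqrt{\epsilon_t}$, this gives
$$\|(\xi^t_l-B^t_{kl})J_F\phi\|\le\delta_t,\qquad\|(A^t_{kl}-\eta^t_k)J_{F'}\phi\|\le\delta_t,\qquad\|(A^t_{kl}-B^t_{kl})\phi\|\le\delta_t. \tag{A2}$$

**Step 2: commutation relations.** Fix $t$, drop it from the notation, and write $\approx$ for equality up to $O(\delta_t)$ in norm. Let $F=\{\alpha=k\}$ and $\{l_1,l_2,l_3\}=\mathbb Z_3$. By (A2),
$$B_{kl_1}B_{kl_2}J_F\phi\approx\xi_{l_2}\xi_{l_1}J_F\phi=-\xi_{l_3}J_F\phi\approx-B_{kl_3}J_F\phi .$$
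Since $J_F$ is an isometry on Alice's side, $B_{kl_1}B_{kl_2}\phi\approx-B_{kl_3}\phi$. The symmetric argument gives $A_{k_1l}A_{k_2l}\phi\approx A_{k_3l}\phi$ for $\{k_1,k_2,k_3\}=\mathbb Z_3$. The last bound in (A2) turns this into $B_{k_2l}B_{k_1l}\phi\approx B_{k_3l}\phi$.

These row and column relations can be used inside any word of bounded length in the $B_{kl}$. To do so, move the letters on the right of the relation to Alice's side by (A2), apply the relation, and move them back. Therefore
$$B_{01}B_{00}B_{11}B_{10}\phi\approx B_{02}B_{12}\phi\approx B_{22}\phi,$$
$$B_{01}B_{11}B_{00}B_{10}\phi\approx B_{21}B_{20}\phi\approx-B_{22}\phi .$$
Add these lines, replace $B_{10}$ by $A_{10}$, and remove the unitaries $B_{01}$ and $A_{10}$. The result is $(B_{00}B_{11}+B_{11}B_{00})\phi\approx0$.

Set $X_t=B^t_{00}$, $Z_t=B^t_{11}$, $X'_t=A^t_{00}$ and $Z'_t=A^t_{11}$. For $t\ne u$, use the free event $F=\{\alpha_t=0,\alpha_u=1\}$. By (A2), both $X_tZ_uJ_F\phi$ and $Z_uX_tJ_F\phi$ are within $\delta_t+\delta_u$ of $\xi^t_0\xi^u_1J_F\phi$. Thus, for all $t$ and $u$,
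$$\big\|\big(Z_uX_t-(-1)^{[u=t]}X_tZ_u\big)\phi\big\|=O(\delta_t+\delta_u). \tag{A3}$$

**Step 3: a random access code.** For $z\in\{0,1\}^M$, let $W_z=Z_1^{z_1}\cdots Z_M^{z_M}$, and define $W'_z$ in the same way from the $Z'_u$. Lemma 6, with $v=\phi$ and $g_u=Z'_uZ_u$, gives
$$\mathbb E_z\|W'_zW_z\phi-\phi\|^2\le\sum_u\delta_u^2 .$$
Next take $v=X_t\phi$ and $g_u=(-1)^{[u=t]}Z'_uZ_u$. By (A2) and (A3), $\|g_uv-v\|=O(\delta_t+\delta_u)$. Lemma 6 now gives
$$\mathbb E_z\|W'_zW_zX_t\phi-(-1)^{z_t}X_t\phi\|^2=O\Big(M\delta_t^2+\sum_u\delta_u^2\Big).$$
Averaged over uniform $t$, both bounds are $O(\gamma)$. Write $\simeq$ for equality up to root-mean-square error $O(\sqrt\gamma)$ over $(t,z)$. Then
$$X'_tX_tW_z\phi\simeq X_tW_zX_t\phi\simeq(-1)^{z_t}X_tW_z'^\dagger X_t\phi=(-1)^{z_t}W_z'^\dagger\phi\simeq(-1)^{z_t}W_z\phi .$$
So measuring the reflection $X'_tX_t$ on $W_z\phi$ recovers $z_t$ with an error probability $e_t$ whose average over $t$ is $O(\gamma)$. Choose $\gamma$ so that this average is at most $1/10$.

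The states $W_z\phi$ lie in $S_A\otimes S_B$, which has dimension $d^2$. We finish with the entropic form of Nayak's argument [12]. Holevo's bound, the independence of the $z_t$, Fano's inequality and the concavity of $h$ give
$$2\log d\ge I(z:S_AS_B)\ge\sum_tI(z_t:S_AS_B)\ge\sum_t\big(1-h(e_t)\big)\ge\big(1-h(1/10)\big)M\ge\frac M2 .\qquad∎$$

## Appendix B: Proof of Theorem 3

Fix an $(r,E,K)$ model and put $\epsilon_0=\gamma/(4E+1)$. We use three notions, with all probabilities taken over the measurement of $\Psi$.

- A station is *fair* for a decoder if its output trit takes each value with probability at least $1/4$.
- A decoder is *fair on a cell* if fewer than $L$ stations of that cell are unfair.
- A value $s\ne0$ is *served* in a cell if some decoder is fair on that cell and fails test $s$ there with probability at most $\epsilon_0$.

The *window* of a station is the set of sites within distance $r$ of it. Distinct windows are at distance at least $2r$, so their outcomes are mutually independent by (M1). For the same reason, under any fixed decoder, the wire outputs of distinct cells are mutually independent.

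**Lemma 8 (A cell serves few values).** At most $4E$ values are served in any one cell.

*Proof.* Suppose that $M=4E+1$ values are served, and choose a witnessing decoder for each. Applying the decoder for $s$ to the common outcome $y$ defines questions $\alpha_s,\beta_s$ and answers $\xi^s,\eta^s$.

We first bound the probabilities of the questions. Each of $\alpha_s$ and $-\beta_s$ is a sum of at least $2L$ independent trits, one of which is fair. Each therefore takes every value with probability at least $1/4$.

For $s\ne s'$, the supports of $Gs$ and $Gs'$ differ in at least $2L$ places. After exchanging $s$ and $s'$ if necessary, at least $L$ left stations lie in the first support and outside the second. One of these is fair for the decoder of $s$. Conditioned on the outcomes in all other windows, $\alpha_{s'}$ is fixed, while $\alpha_s$ takes every value with probability at least $1/4$. Hence every value of $(\alpha_s,\alpha_{s'})$ has probability at least $1/16$.

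Next let $C=\{m-r+1,\dots,m+r\}$. Give Alice all sites to the left of $C$ and Bob all sites to its right. Conditioned on $y_C=w$, they share a pure state $\phi_w$. The projection onto $w$ is a product across the bond $(m,m+1)$, so $\phi_w$ has Schmidt rank at most $2^E$ by (M2). Given $w$, the variables $\alpha_s,\xi^s$ depend only on Alice's outcome, and $\beta_s,\eta^s$ only on Bob's.

Let $U$ be the union of the windows of the cell's left stations. Its distance from $C$ and from Bob's sites exceeds $r$. By (M1), its state is in tensor product with their joint state. An event determined by $y_U$ therefore keeps its probability after conditioning on $w$, and does not change Bob's reduced state in $\phi_w$. The same argument applies to the right stations. Thus all the events required by Lemma 7 are free, for every $w$ of positive probability.

The sum of the $M$ conditional failure probabilities has average at most $M\epsilon_0=\gamma$ over $w$. Choose $w$ for which this sum is at most $\gamma$. Lemma 7 gives $M\le4E$, a contradiction. ∎

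*Proof of Theorem 3.* Write $Q=Q_{L,r,T}$ and $\Delta=\mathrm{TV}(Q,P)$. Call $s$ *exceptional* if $s=0$ or if $s$ is served in more than $T/4$ cells. By Lemma 8, at most $16E+1$ values are exceptional.

Let $P_\tau$ be the output distribution of the decoder $f^\tau$. Call $\tau$ *good* if $f^\tau$ is fair on at least $T/2$ cells, and *bad* otherwise. Split $P=\sum_\tau\pi_\tau P_\tau$ into the corresponding subnormalized parts $P_{\rm good}$ and $P_{\rm bad}$.

**Bad values of $\tau$.** Such a value has at least $LT/2$ unfair stations. Their trits are independent under $P_\tau$, and independent and uniform under $Q$. The distribution $p$ of an unfair trit satisfies
$$\sum_k\sqrt{p_k/3}\le\sqrt{1/12}+\sqrt{1/2}<2^{-1/200}.$$
Marginalization cannot decrease this overlap, so $\sum_x\sqrt{Q(x)P_\tau(x)}\le2^{-LT/400}$. Since $\sum_\tau\sqrt{\pi_\tau}\le2^{K/2}$, we obtain
$$\sum_x\min\{Q(x),P_{\rm bad}(x)\}\le\sum_{\tau\ \rm bad}\sum_x\sqrt{\pi_\tau Q(x)P_\tau(x)}\le2^{K/2-LT/400}. \tag{B1}$$

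**Good values of $\tau$.** Let $F_s$ be the event that the left flags of the first cell read $Gs$. These events are disjoint, since $G$ is injective. Let $H_s\subseteq F_s$ be the event that, in addition, every cell passes test $s$. Let $F$ and $H$ be the respective unions over non-exceptional $s$. Then
$$Q(F\setminus H)=0,\qquad Q(H^c)\le(16E+1)2^{-L}. \tag{B2}$$

Fix a good $\tau$ and a non-exceptional $s$. Apart from the first cell, there are at least $T/2-T/4-1\ge T/8$ cells on which $f^\tau$ is fair and $s$ is not served. Each fails test $s$ with probability greater than $\epsilon_0$. By independence,
$$P_\tau(H_s)\le qP_\tau(F_s),\qquad q=e^{-\epsilon_0T/8}.$$
Summing over $s$ and $\tau$ gives $P_{\rm good}(H)\le qP_{\rm good}(F)$. By (B2), we also have $P_{\rm good}(F\setminus H)\le\Delta$. Therefore
$$P_{\rm good}(H)\le\frac{q\Delta}{1-q}. \tag{B3}$$

**Combining the bounds.** Equations (B1)–(B3) yield
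$$1-\Delta=\sum_x\min\{Q(x),P(x)\}\le\frac{16E+1}{2^L}+\frac{q\Delta}{1-q}+2^{K/2-LT/400}.$$
Rearranging proves Eq. (1) with $c=\gamma/32$. ∎

For Remark 2, note that $P\le\sum_\tau P_\tau$ pointwise even when $\tau$ depends on $y$. Each good $\tau$ contributes at most $q$ to the overlap with $Q$ on $H$, and each bad $\tau$ contributes at most $2^{-LT/400}$. Adding $Q(H^c)$ gives the stated bound.

## Appendix C: Simulations and corollaries

### 1. Proof of Observation 2

For (a), prepare and measure all $2^L$ branches on parallel registers. Take $\tau=s$, and let each site output its result from branch $s$.

For (b), fix a branch and purify it on site. Divide the chain into blocks of $r$ sites and measure them from left to right. After each block, the conditional state of the remaining sites lies on a fixed Schmidt support of dimension $\chi\le4^D$. Measuring the next block is an instrument from this support to the next one.

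After block $k$, replace the conditional state by the nearest point $\omega_k$ of an $(\epsilon/N)$-net in trace distance. The net can be chosen with $(2N/\epsilon)^{O(\chi^2)}$ points. Introduce these replacements one at a time, from the left. By contractivity of trace distance, each changes the output distribution by at most $\epsilon/N$, so the total error is at most $\epsilon$.

Writing $x^{(k)}$ for the output of block $k$, the rounded process has joint law $\prod_k\Pr(x^{(k)},\omega_k\mid\omega_{k-1})$. The blocks are therefore independent given $\tau=(s,\omega_1,\omega_2,\dots)$. Each block samples its conditional distribution using private randomness stored at its first site. This gives the stated bound on $K$, with $E=0$.

For $Q_{L,r,T}$, let $\tau$ consist of $s$ and all $16LT$ station trits. This takes at most $27LT$ bits. Given $\tau$, the cells are independent and the wire records in each cell are uniform subject to test $s$. Indeed, the byproducts are uniform, and measuring a column on a row eigenstate gives its two consistent outcomes with equal probability.

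The test fixes a product $\prod_j\lambda_j(x_j)$ of balanced sign functions. At a teleporting site, $\lambda_j$ records whether the byproduct commutes with a fixed nonidentity Pauli operator. At the last site, it records one measured eigenvalue. We now use the standard telescoping sampler for parity (see Ref. [5]). Choose independent private signs $\mu_j$, with the two boundary signs fixed to give the required product. Site $j$ outputs a uniform record subject to $\lambda_j(x_j)=\mu_{j-1}\mu_j$. This sampler is exact and has range one. ∎

### 2. Proof of Corollary 4

Put $L=\lceil2\log N\rceil$ and $J=\lfloor\log N\rfloor$. Take $J$ disjoint segments of $\lfloor N/(7J)\rfloor$ sites each. In segment $j$, place the target circuit with $r=2^j$ and the largest number $T_j$ of cells that fits, possibly zero. Use the same $L$ bits in all segments and leave the other qubits idle. This defines $Q^\star$.

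Given $D$, choose $j$ with $4D\le2^j<8D$. The hypothesis implies
$$\frac{N}{D\log^2N}\ge\frac{K+\log N}{c_1\log N}.$$
For sufficiently small $c_1$, it follows that
$$T_j=\Omega\Big(\frac{N}{D\log^2N}\Big),\qquad T_j\ge8,\qquad LT_j\ge400(K+\log N),$$
where the implied constant is absolute.

On segment $j$, the competitor is a $(2^j,2D,K)$ model and the target is $Q_{L,2^j,T_j}$. The two terms subtracted in the first factor of Eq. (1) are at most $33/N$ and $1/N$. After decreasing $c_1$ if necessary, $cT_j/(2D+1)\ge c_1N/(D\log N)^2$. Marginalization cannot increase total variation distance, so the corollary follows. ∎

### 3. Proof of Corollary 5

Run the competitor's $2^{L'}$ branches in parallel, as in Observation 2(a). Selecting a branch is an on-site operation. The competitor, including its post-processing, is therefore a
$$\big(4D,\ 2D\cdot2^{L'},\ L'+LT/400\big)$$
model. In Eq. (1), we have $(16E+1)2^{-L}\le33/8192<0.005$. The other two error terms tend to zero as $T\to\infty$. ∎
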